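# The exact training error of optimal WGANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotics of the smallest $1$-Wasserstein error that a $K$-Lipschitz generator with $p$ latent variables can reach on $n$ observations in $\mathbb R^d$, when $d>2p$. The data distribution is any compactly supported measure. The error is governed by a universal function of $Kn^{1/d-1/p}$ and of the local density, which describes the whole passage from underfitting to memorization. At the memorizing end, optimal generators become minimal partitions of the latent space, and we obtain a Beardwood–Halton–Hammersley theorem for these higher-dimensional traveling salesman tours. The condition $d>2p$ is necessary at this level of generality.

## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) imitate a distribution by passing low-dimensional noise through a map called the generator. In the Wasserstein version (WGAN; Arjovsky et al., 2017), this map is fitted to the sample in the distance $W_1$. Two basic questions are how good the best fit is, and when it turns into a copy of the training set.

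Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$, let $\mu_n$ be their empirical measure, and let $U$ be uniform on $[0,1]^p$. The optimal training error is
$$\mathcal W_K(\mu_n)=\inf\{W_1(G_{\sharp U},\mu_n):\ G:[0,1]^p\to\mathbb R^d\text{ is }K\text{-Lipschitz}\}.$$

Stéphanovitch et al. (2022) studied this problem for $p=1$. For large $K$, their generator follows a walk through the data with the least sum of squared steps, and its error is that sum divided by $4K$. They proved its optimality in a subclass and bounded its error as $n\to\infty$. They closed by asking what replaces the walk when $p>1$, and what then drives the optimum.

For $p>1$, isoperimetry has been used to bound the mass that a generator must place between separated modes (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). Vardanyan et al. (2023) keep generators away from the sample by a penalty, and Kobayashi et al. (2024) fit a fixed measure under a Sobolev budget. The exponent behind our critical scale is that of the space-filling surfaces of Badger and Palmer (2026). To our knowledge, no exact limit for $\mathcal W_K(\mu_n)$ was known for $p\ge2$, or at the critical scale for any $p$.

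The models for such a limit are the theorem of Beardwood, Halton and Hammersley (1959) and Zador's theorem (Graf and Luschgy, 2000). The standard method splits space into cubes and compares the problem with its restrictions (Yukich, 1998). Two obstacles arise here. First, the preimage of a cube is an irregular latent set, and its pieces cannot be joined end to end like arcs. Second, mass constraints couple distant regions. The latter already separates the upper and lower constants of Quattrocchi (2024) for equal-weight quantization.

The paper makes three contributions.

1. Section 2 gives the limit of the training error and its distribution in space. The main cases are the critical window $K\asymp n^{1/p-1/d}$ and the whole range above it.
2. Section 3 identifies, for a fixed sample and any $p$, the minimal partition that replaces the shortest walk, and gives its law of large numbers.
3. Section 4 overcomes the two obstacles. It shows that the part of a generator lying over a cube can be rebuilt into a generator for that cube alone, at almost no cost.

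The central construction is proved in Section 4. The remaining proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for volume and for total mass. A box is a product of intervals. For a box $B\subset\mathbb R^p$ and a compactly supported measure $\nu$ with $|\nu|=|B|$, put
$$\mathcal W_K(\nu;B)=\inf\int_B\|G-T\|,$$
where $G$ is $K$-Lipschitz and $T$ pushes Lebesgue measure on $B$ to $\nu$. We omit $B$ when it is a cube. By the equality of the Monge and Kantorovich problems (Pratelli, 2007), this agrees with the definition above.

The functional is $1$-Lipschitz in $\nu$ for $W_1$. By projection, $G$ may take its values in any closed convex set carrying $\nu$. Contracting $G$ shows continuity in $K$. If $\nu'$ is $\nu$ dilated by $a$, with its mass multiplied by $v$, then
$$\mathcal W_K(\nu')=av\,\mathcal W_{Kv^{1/p}/a}(\nu).\tag{1}$$
Constants $c,C$ depend only on $p$ and $d$ unless indicated otherwise.

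## 2. Asymptotic analysis

We assume $d>2p$ unless stated otherwise. Set
$$\gamma=\frac p{d-p},\qquad \kappa=Kn^{1/d-1/p},\qquad \bar\psi(\kappa)=\min(\kappa^{-\gamma},\kappa^{-1}),$$
$$s(n,K)=n^{-1/d}\bar\psi(\kappa)=\min\big(K^{-\gamma},\,n^{1/p-2/d}/K\big).$$
The quantity $s(n,K)$ is the order of magnitude of the error. The main theorem gives the limit.

**Theorem 1.** *Let $1\le p<d/2$. There are constants $\alpha,\beta\in(0,\infty)$ and a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$, depending only on $p$ and $d$, with*
$$\psi(\kappa)\sim\alpha\kappa^{-\gamma}\quad(\kappa\to0),\qquad\psi(\kappa)\sim\beta/\kappa\quad(\kappa\to\infty),$$
*such that the following holds. Let $\mu$ have compact support, let $f$ be the density of its absolutely continuous part, and put*
$$\Psi(\kappa)=\int_{\{f>0\}}f^{1-1/d}\,\psi(\kappa f^{1/d})\,dx.$$
*Let $K_n\to\infty$ and $\kappa_n=K_nn^{1/d-1/p}$. Then, in probability and in $L^1$:*

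1. *If $\kappa_n\to0$, then $K_n^{\gamma}\,\mathcal W_{K_n}(\mu_n)\to\alpha\int f^{1-1/(d-p)}$.*
2. *If $\kappa_n\to\kappa\in(0,\infty)$ and $\Psi$ is continuous at $\kappa$, then $n^{1/d}\,\mathcal W_{K_n}(\mu_n)\to\Psi(\kappa)$.*
3. *If $\kappa_n\to\infty$, then $K_nn^{2/d-1/p}\,\mathcal W_{K_n}(\mu_n)\to\beta\int f^{1-2/d}$.*

Since $\Psi$ is monotone, statement 2 excludes at most countably many values of $\kappa$. It excludes none if the level sets $\{f=a\}$, $a>0$, are null. Statements 1 and 3 hold however slowly $\kappa_n$ moves. No regularity of $f$ or connectedness of the support is needed.

The integrands also say where the error is made.

**Theorem 2.** *In each case of Theorem 1, let $(G_n,T_n)$ be optimal up to $o(s(n,K_n))$. Let $S\subset\mathbb R^d$ be a Borel set with Lebesgue-null boundary. The same limit holds with $\mathcal W_{K_n}(\mu_n)$ replaced by $\int_{\{G_n\in S\}}\|G_n-T_n\|$ and the integral restricted to $S$.*

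Near $x$, the observations are spaced about $(nf(x))^{-1/d}$ apart. In that unit, a generated point lies at mean distance $\psi(\kappa f(x)^{1/d})$ from the observation it is matched with. So, as $K$ increases, an optimal WGAN memorizes dense regions first.

The restriction on the dimensions cannot be removed.

**Proposition 3.** *If $p<d\le2p$, no finite monotone function $\psi$ makes statement 2 of Theorem 1 true for all compactly supported $\mu$.*

## 3. Finite sample analysis in a multivariate latent space

We begin with a gluing lemma. Its first statement holds in all dimensions.

**Lemma 4.** *Let $\nu$ be a measure of mass $V$ on a cube of side $R$, and let $B$ be any box of volume $V$.*

1. *Suppose $B$ is partitioned into boxes $B_i$ whose interfaces have total area $A$, and $\nu=\sum\nu_i$ with $|\nu_i|=|B_i|$. Then*
$$\mathcal W_K(\nu;B)\le\sum_i\mathcal W_K(\nu_i;B_i)+dR^2A/K.$$
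2. *Cut the cube into $M=2^{md}$ equal cells $Q$. Then $B$ has a partition into boxes $B_Q$ with $|B_Q|=\nu(Q)$ and interface area at most $CV^{1-1/p}M^{1/p}$, such that*
$$\mathcal W_K(\nu;B)\le\sum_Q\mathcal W_K(\nu|_Q;B_Q)+CR^2V^{1-1/p}M^{1/p-2/d}/K.$$
3. *If $\nu$ is carried by $n\le\infty$ points, then $\mathcal W_K(\nu;B)\le CRV\,s(n,KV^{1/p}/R)$.*

Now let $\nu$ have finite support $\mathcal X$. For $x,y\in\mathcal X$, define
$$\rho(x,y)=\tfrac14\min\Big\{\sum_i\|x_{i+1}-x_i\|^2:\ x=x_0,x_1,\dots,x_k=y\text{ in }\mathcal X\Big\}.$$
Chu, Miller and Sheehy (2020) proved that $\rho(x,y)$ is the infimum of $\int\operatorname{dist}(\cdot,\mathcal X)\,ds$ over all curves from $x$ to $y$.

A *labelling* is a map $T$ from a latent cube to $\mathcal X$ whose level sets have finite perimeter. Let $\Sigma_{xy}$ be the common reduced boundary of $\{T=x\}$ and $\{T=y\}$ inside the cube. Put
$$\operatorname{Per}_\rho(T)=\sum_{\{x,y\}}\rho(x,y)\,\mathcal H^{p-1}(\Sigma_{xy}),\qquad\mathcal P(\nu)=\inf\{\operatorname{Per}_\rho(T):T_\sharp\mathrm{Leb}=\nu\}.$$
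For $p=1$, $4\mathcal P(\nu)$ is the least sum of squared steps of a walk through $\mathcal X$. For $p\ge2$, $\mathcal P(\nu)$ is the least energy of a foam with one bubble of prescribed volume per observation.

**Theorem 5.** *For all $p,d\ge1$ and every finitely supported $\nu$,*
$$\lim_{K\to\infty}K\,\mathcal W_K(\nu)=\mathcal P(\nu).$$
*Along subsequences, optimal generators converge in measure to labellings that attain $\mathcal P(\nu)$.*

This accounts for the walls of large gradient that Stéphanovitch et al. (2022) observed in the latent space. The proof adapts Baldo's (1990) analysis of multiphase transitions to a Lipschitz constraint. Taking $K_n$ large enough in statement 3 of Theorem 1 gives a Beardwood–Halton–Hammersley theorem for foams.

**Corollary 6.** *If $d>2p$ and $\mu$ has compact support, then $n^{2/d-1/p}\,\mathcal P(\mu_n)\to\beta\int f^{1-2/d}$ in probability.*

## 4. A general localization result

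Lemma 4 bounds the error by a sum of local errors, on latent boxes whose shapes we do not control. We need the reverse inequality, and we need to know that the shapes do not matter. One property gives both. Let $\nu$ be the uniform probability measure on $n$ points of $Q=(0,1)^d$.

**Definition 7.** The measure $\nu$ is *$(\varepsilon,\Lambda)$-local at $K$* if the following holds. Let $B'\subset\mathbb R^p$ be any cube, let $G:B'\to\mathbb R^d$ be $K$-Lipschitz, and let $T:B'\to\mathbb R^d$ satisfy
$$(T_\sharp\mathrm{Leb})|_Q=\nu,\qquad\int_{\{G\in Q\}\cup\{T\in Q\}}\|G-T\|\le\Lambda\,s(n,K).$$
Then, for every box $B$ of volume $1$ and perimeter at most $\Lambda$,
$$\mathcal W_{(1+\varepsilon)K}(\nu;B)\le\int_{\{G\in Q\}}\|G-T\|+\varepsilon\,s(n,K).$$

The cube $B'$ may be arbitrarily large, and $G$ may enter and leave $Q$ in any way.

We call the $n$ points *regular* if they are distinct, every ball of radius $2n^{-1/d}$ contains at most $\log n$ of them, and every point of $Q$ is within $n^{-1/d}\log n$ of one of them. By binomial tail bounds, a uniform sample is regular with probability tending to $1$.

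**Theorem 8.** *Let $\varepsilon,\Lambda>0$. The measure $\nu$ is $(\varepsilon,\Lambda)$-local at $K$ in each of the following cases.*

1. *$W_1(\nu,\mathrm{Leb}_Q)\le\Lambda K^{-\gamma}$ and $K\ge K_0(\varepsilon,\Lambda)$.*
2. *The points are regular, $n\ge n_0(\varepsilon,\Lambda)$ and $K\ge K_1(\varepsilon,\Lambda,\nu)$.*

Both cases end with the same packing step.

**Lemma 9.** *Let $B$ be as in Definition 7 and $0<\eta<1$. Let $\nu_1,\dots,\nu_m$ have the same mass $b^p$, with $\sum\nu_i\le(1+\eta)\nu$ and $mb^p\ge1-\eta$. If $b\le b_0(\eta,\Lambda)$, then*
$$\mathcal W_{(1+2\eta)K}(\nu;B)\le\sum_i\mathcal W_K(\nu_i)+C\eta\,s(n,\eta^{1/p}K)+\frac C{bK}.$$
*The middle term is at most $C\sqrt\eta\,K^{-\gamma}$. If $p\ge2$, it is at most $C\sqrt\eta\,s(n,K)$.*

To produce the $\nu_i$, we cut the generator into patches. Since $p<d$, many patches lie over each point of $Q$, so each has many near copies. These can be joined as mirror images. The seams carry mass, which could pile up far from the observations able to receive it. We spread this mass by a random perturbation, controlled by a two-point estimate of the kind used in projection theorems (Hunt and Kaloshin, 1997).

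**Proof of Theorem 8, case 1.** Every $n$-point measure is at distance at least $cn^{-1/d}$ from $\mathrm{Leb}_Q$. The hypothesis therefore gives $s(n,K)\ge c_\Lambda K^{-\gamma}$, and it suffices to make the error a small multiple of $K^{-\gamma}$.

Dilate the target by $R=K^\gamma$ and multiply masses by $R^d$. By (1), we now have $Q=(0,R)^d$, the map $G$ is $1$-Lipschitz, and the error scale $K^{-\gamma}$ becomes $R^d$. We choose $\eta$ small, then $\delta$ much smaller, and then let $R\to\infty$.

Let $\Omega=\{T\in Q\}$. Splitting each level set of $T$ according to an optimal coupling of $\nu$ and $\mathrm{Leb}_Q$ gives a map $S:\Omega\to Q$ with
$$S_\sharp\mathrm{Leb}=\mathrm{Leb}_Q,\qquad\int_\Omega\|G-S\|\le2\Lambda R^d.$$

*Step 1: tiles.* Cut $B'$ into equal cubes of side between $\eta R$ and $2\eta R$, called tiles. Keep those on which $G$ stays at distance at least $\eta R$ from $Q^c$.

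If $u\in\Omega$ lies in a discarded tile, then either $S(u)$ is within $C\eta R$ of $Q^c$, or $\|G(u)-S(u)\|\ge\eta R$. Hence the kept tiles have volume at least $(1-C\eta)R^d$. Their part outside $\Omega$ has volume at most $\Lambda R^{d-1}/\eta$, since $\|G-T\|\ge\eta R$ there.

*Step 2: patches.* On each kept tile, independently, place a grid of mesh $\ell=\eta^2R$ with a uniform random offset. The complete grid cubes are the patches. They cover all but a fraction $C\eta$ of the tile.

Let $w=\delta\ell$. The core of a patch is the set of its points at distance at least $2w$ from its boundary. Let $\tau(u)\in[0,2w]$ be the sup-norm distance from $u$ to the core, with $\tau=0$ outside the patches. For each $u$ we have $\mathbb P(0<\tau(u)\le t)\le Ct/\ell$.

Fix $t_0=R^a$ with $p/d<a<1/2$. For dyadic $t\in[t_0,4w]$ and each cube $q$ of a grid of mesh $t$ in $\mathbb R^d$, let
$$V_{t,q}=|\{u\in\Omega:\ 0<\tau(u)\le t,\ S(u)\in q\}|.$$
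This is a sum over tiles of independent terms bounded by $R^p$, and its mean is at most $Ct^{d+1}/\ell$. By Bernstein's inequality, a union bound and Markov's inequality, we can fix the offsets so that
$$V_{t,q}\le Ct^{d+1}/\ell+CR^p\log R\ \text{ for all }t,q,\qquad\int_{\Omega\cap\{\tau>0\}}\|G-S\|\le C\delta\Lambda R^d.\tag{2}$$

*Step 3: reflection.* View the restriction of $G$ to a patch as a map $g:[0,\ell]^p\to Q$. Rescale by $R$ and apply the Arzelà–Ascoli theorem. These maps fall into at most $C_{\eta,\delta}$ classes, each within uniform distance $\eta w$ of one of its members $\bar g$.

Within each class, form blocks of $k^p$ patches, where $k=\lfloor R^{d/p}/(\ell\log R)\rfloor$. Discard the patches left over, whose volume is $o(R^d)$. Arrange each block as a cube of side $k\ell$, reflecting the patch at position $(i_1,\dots,i_p)$ in those coordinates $j$ for which $i_j$ is odd. The functions $G,T,S,\tau$ and the set $\Omega$ move with the patches.

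On each patch put
$$G_0=(1-\chi)g+\chi\bar g,\qquad\chi=(\tau/w-1)_+.$$
Adjacent patches now agree on their common face. So $G_0$ is $(1+\eta)$-Lipschitz on each block, and $\|G_0-G\|\le\tau$.

*Step 4: random perturbation.* For each block, extend $\tau$ to $\mathbb R^p$ as the sup-norm distance to the union of its cores. For $t\in2^{\mathbb Z}$ and $z\in(t/4)\mathbb Z^p$ with $2t\le\tau(z)\le8t$, let
$$\theta_{t,z}(u)=(t-\|u-z\|_\infty)_+.$$
On the support of $\theta_{t,z}$ we have $t\le\tau\le9t$, so the supports have bounded overlap. Let the $\xi_{t,z}$ be independent and uniform in the unit ball of $\mathbb R^d$, independently across blocks. Set
$$G_1=G_0+c\eta\sum_{t,z}\theta_{t,z}\,\xi_{t,z}.$$
For small $c$, the map $G_1$ is $(1+2\eta)$-Lipschitz and $\|G_1-G\|\le2\tau$. In particular it takes values in $Q$.

Let $\tau(u)>0$, and let $v\ne u$ lie in the same block. Choose dyadic $t$ with $3t\le\tau(u)<6t$. Suppose, for instance, that $v_i-u_i=\|v-u\|_\infty$. Choose $z$ with $u_i-z_i\in[t/4,t/2]$ and $|u_j-z_j|\le t/8$ for $j\ne i$. Then
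$$\theta_{t,z}(u)\ge t/2,\qquad\theta_{t,z}(u)-\theta_{t,z}(v)\ge\min(\|u-v\|_\infty,t/2).$$
Condition on all variables except $\xi_{t,z}$. The first inequality shows that $G_1(u)$ has density at most $C_\eta\tau(u)^{-d}$. If $G_1(u)$ and $G_1(v)$ are not independent, then $\|u-v\|_\infty\le2\tau(u)$, and the second inequality gives
$$\mathbb P(\|G_1(u)-G_1(v)\|\le r)\le C_\eta\,(r/\|u-v\|)^d.\tag{3}$$

*Step 5: placing the mass of the seams.* Let $F$ be the set of points of the blocks that lie in $\Omega$ and satisfy $\tau>\max(t_0,\|G-S\|)$. Let $\omega$ be the image of Lebesgue measure on $F$ under $G_1$. Then $|\omega|\le C\delta R^d$.

On $F$ we have $\|G_1-S\|\le3\tau$. By (2), the density of $\mathbb E\omega$ is at most
$$C_\eta\sum_{t}t^{-d}\big(t^{d+1}/\ell+R^p\log R\big)\le C_\eta\delta+o(1)\le\eta/2.$$
Integrating (3) over $v\in\mathbb R^p$ gives, for the dyadic subcubes $q$ of $Q$ of side $r$,
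$$\sum_q\operatorname{Var}\omega(q)\le C_\eta\,\delta R^d\,r^p.$$

Now move $\omega$ to a measure $\omega'\le\eta\,\mathrm{Leb}_Q$. Start from dyadic cubes of side between $1$ and $2$. Place as much mass as possible in each cube, and pass the excess to its parent. The mass leaving $q$ is $(\omega(q)-\eta|q|)_+$. Since $\mathbb E\omega(q)\le\eta|q|/2$, its expectation is at most $\operatorname{Var}\omega(q)/(\eta|q|)$. As $d-p\ge2$,
$$\mathbb E\,W_1(\omega,\omega')\le C_\eta\delta R^d\Big(1+\sum_{r\ge1}r^{1+p-d}\Big)\le C_\eta\delta R^d,$$
where the sum runs over the dyadic side lengths. Fix a realization that satisfies this bound.

The part of the blocks outside $\Omega$ has volume $O(R^{d-1})$. Spread its image uniformly within dyadic cubes of side about $R^{1-1/(2d)}$. This costs $o(R^d)$ and produces a density $o(1)$.

Together, the two resulting measures are at most $2\eta\,\mathrm{Leb}_Q$. The optimal coupling of $\mathrm{Leb}_Q$ and $\nu$ moves them to a measure at most $2\eta\nu$, at cost at most $2\eta\Lambda R^d$.

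*Step 6: conclusion.* On $\Omega\setminus F$ keep the assignment $T$. By (2), replacing $G$ by $G_1$ there costs at most
$$2\int_{\Omega\setminus F}\tau\le CR^dt_0^2/\ell+C\delta\Lambda R^d=o(R^d)+C\delta\Lambda R^d.$$
The blocks have now been assigned measures $\nu_i$ with $\sum\nu_i\le(1+2\eta)\nu$ and total mass at least $(1-C\eta)R^d$. Moreover,
$$\sum_i\mathcal W_{1+2\eta}(\nu_i)\le\int_{\{G\in Q\}}\|G-T\|+\big(2\eta\Lambda+C_{\eta,\Lambda}\delta+o(1)\big)R^d.$$
Undo the scaling and apply Lemma 9, with $C\eta$ in place of $\eta$ and $b\asymp1/\log R$. Since $\gamma<1$, the term $C/(bK)$ is $o(K^{-\gamma})$. ∎

In case 2 the Lipschitz constant is too large for the Arzelà–Ascoli theorem to help. Appendix D carries out the reflection on labellings instead.

## 5. Conclusion

For $d>2p$, one function $\psi$ determines the optimal training error of a WGAN and its location, for every compactly supported distribution. At the memorizing end, the shortest walk of the univariate theory becomes a minimal foam, whose energy obeys a law of large numbers.

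Several questions remain. We have not proved that $\psi$ is continuous, and we have no closed form for it. When $p<d\le2p$, a formula of the same kind may hold for densities bounded below on a connected support, but our gluing estimate is too costly there. The large-sample limits for $p\ge d$ and for Gaussian latent variables are not treated.

## Appendix A. Proof of Proposition 3

Let $\mu$ be uniform on two unit cubes whose first coordinates lie in $[-1,0]$ and $[\Delta,\Delta+1]$. With probability tending to $1$, each cube holds at least a third of the sample.

Suppose $\int\|G-T\|<\Delta/24$. Then the first coordinate $g$ of $G$ is below $\Delta/4$ on a set of volume at least $1/6$, and above $3\Delta/4$ on another such set. The coarea formula and the relative isoperimetric inequality give $K\,|\{\Delta/4\le g\le3\Delta/4\}|\ge c\Delta$.

Hence $\mathcal W_K(\mu_n)\ge c\Delta^2/K$ once $K\ge\Delta$. For $d\le2p$ this yields $n^{1/d}\mathcal W_K(\mu_n)\ge c\Delta^2/\kappa$. But $\Psi$ does not depend on $\Delta$. ∎

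## Appendix B. Proofs of Lemmas 4 and 9

**Proof of Lemma 4.** 1. Take pairs $(G_i,T_i)$ on $B_i$ with values in the cube. Delete the points of $B_i$ within $\sqrt dR/(2K)$ of a face not contained in $\partial B$. The remaining pieces are at least $\sqrt dR/K$ apart, so the $G_i$ together form a $K$-Lipschitz map. Extend it by Kirszbraun's theorem and project onto the cube. The deleted volume is at most $\sqrt dRA/K$, and the integrand there is at most $\sqrt dR$.

2. Follow the dyadic subdivision of the target cube. Divide the box of a cell of mass $v$ among its children by cuts perpendicular to the longest side. These cuts have area at most $2^dv^{1-1/p}$. If $N_j$ cells of generation $j$ carry mass, concavity bounds the area created at that generation by $CV^{1-1/p}N_j^{1/p}$. By statement 1, the total gluing cost is at most
$$CR^2V^{1-1/p}K^{-1}\sum_{j<m}4^{-j}N_j^{1/p}.$$
Now use $N_j\le2^{jd}$ and $d>2p$.

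3. By (1), take $R=V=1$. Constant generators in the cells cost at most $\sqrt dM^{-1/d}$ in total. Choosing $M^{1/d}\asymp\max(1,K^\gamma)$ gives the bound $CK^{-\gamma}$. Letting $m\to\infty$, with $N_j\le\min(2^{jd},n)$, gives $Cn^{1/p-2/d}/K$. ∎

**Proof of Lemma 9.** Divide the masses of the $\nu_i$ by $1+2\eta$. By (1), their errors do not increase if $K$ is multiplied by $1+2\eta$. Their latent cubes have total volume at most $(1+\eta)/(1+2\eta)$, and the sides of $B$ are at least $2/\Lambda$. So for small $b$ the cubes fit in $B$, placed on a grid in lexicographic order.

The rest of $B$ is a union of at most $2p$ boxes, of total volume at most $3\eta$. Share the unused part of $\nu$ among these boxes and apply statement 3 of Lemma 4 to each. All interfaces together have area at most $C/b$, so statement 1 of that lemma gives the inequality. The last assertions follow from $d-p\ge2$ and, when $p\ge2$, from $1-1/p\ge1/2$. ∎

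## Appendix C. Proof of Theorem 5

We use standard facts on functions of bounded variation (Ambrosio et al., 2000).

Let $Q\supset\mathcal X$ be either $\mathbb R^d$ or, for $d\ge2$, an open cube. Put $\mathcal Z=\mathcal X\cup Q^c$. Let $D(x,y)$ be the infimum of $\int\operatorname{dist}(\cdot,\mathcal Z)\,ds$ over curves from $x$ to $y$. If $Q^c$ is nonempty, treat it as a single extra label $\partial$. Then $D$ is a metric on the finite set of labels, and $\operatorname{Per}_D$ is defined like $\operatorname{Per}_\rho$. When $Q=\mathbb R^d$, we have $D=\rho$ on $\mathcal X$.

**Lemma 10.** *Let $G_K$ be $K$-Lipschitz maps on a cube, with $K\int\operatorname{dist}(G_K,\mathcal Z)$ bounded as $K\to\infty$. Along a subsequence there is a labelling $T$ with $D(G_K,T)\to0$ almost everywhere and*
$$\operatorname{Per}_D(T)\le\liminf K\int\operatorname{dist}(G_K,\mathcal Z).$$

*Proof.* For a label $x$, let $v_x$ be $D(x,G_K)$ truncated at the diameter of the label set. Then $\|\nabla v_x\|\le K\operatorname{dist}(G_K,\mathcal Z)$. Pass to a subsequence along which all the $v_x$ converge almost everywhere, $\operatorname{dist}(G_K,\mathcal Z)\to0$ almost everywhere, and the measures $K\operatorname{dist}(G_K,\mathcal Z)\,du$ converge weakly to a measure $m$.

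The limits of the $v_x$ have the form $D(x,T)$ for a labelling $T$. By lower semicontinuity, $m$ dominates the variation measure of each $D(x,T)$. On $\Sigma_{xy}$ that measure is $D(x,y)\mathcal H^{p-1}$. Sum over the interfaces. ∎

**Lemma 11.** *Let $T$ be a labelling with values in $\mathcal X$, and let $\varepsilon>0$. For large $K$ there are a $K$-Lipschitz map $G_K$ and an $\mathcal X$-valued map $T_K$ with*
$$|\{T_K\ne T\}|\le\varepsilon,\qquad K\int\|G_K-T_K\|\le\operatorname{Per}_\rho(T)+\varepsilon.$$

*Proof.* Every labelling is a limit in measure of polyhedral labellings, with convergence of $\operatorname{Per}_\rho$ (Baldo, 1990; Braides et al., 2017). So we may assume that the interfaces lie in finitely many hyperplanes. Let $\Sigma$ be the union of their intersections with one another and with the boundary of the cube.

For each pair $x,y$, let $\Gamma_{xy}:\mathbb R\to\mathbb R^d$ run at unit speed along a polygon attaining $\rho(x,y)$. It does so on an interval centered at $0$, and is constant outside that interval. Choose $\Gamma_{yx}(t)=\Gamma_{xy}(-t)$. Let $\Delta$ exceed all the lengths of these polygons.

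Put $G_K=T$ at distance at least $2\Delta/K$ from the hyperplanes. For large $K$, any other point at distance at least $\eta$ from $\Sigma$ is close to exactly one hyperplane, with labels $x$ and $y$ on its two sides. There put $G_K=\Gamma_{xy}(Kt)$, where $t$ is the signed distance to that hyperplane.

Two points at distance at most $\Delta/K$ are covered by the same formula. For points farther apart, the Lipschitz bound is trivial. Extend $G_K$ by Kirszbraun's theorem and project onto the convex hull of $\mathcal X$. The extension concerns a volume $O(\eta/K)$.

Let $T_K$ be a point of $\mathcal X$ nearest to $G_K$. Integrating across the interfaces gives $K\int\|G_K-T_K\|\le\operatorname{Per}_\rho(T)+O(\eta)+o(1)$. ∎

**Proof of Theorem 5.** Lemma 10 with $Q=\mathbb R^d$ gives the lower bound. Once the upper bound is known, it also gives the convergence of optimal generators.

For $p=1$, follow an optimal walk at speed $K$, and pause at each point long enough to complete its mass, as Stéphanovitch et al. (2022) do.

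For $p\ge2$, take a labelling $T$ with law $\nu$. Choose disjoint cubes of small volume $v$, one around a density point of each level set. Each label then has mass at least $v/2$ in their union. Apply Lemma 11 with $\varepsilon<v/4$. Outside these cubes, $T_K$ gives no label more than its prescribed mass.

Divide the cubes into slabs that supply the missing masses, with $G_K$ constant on each slab. Glue as in the proof of statement 1 of Lemma 4. The extra cost is at most $C_\nu v^{1-1/p}/K$. Let $v\to0$. ∎

## Appendix D. Proof of Theorem 8, case 2

Dilate the target by $R=n^{1/d}$ and multiply masses by $n$. Then $Q=(0,R)^d$, each point of $\mathcal X$ has mass $1$, the Lipschitz constant is $\kappa$, and $s(n,K)$ becomes $n/\kappa$.

Put $\lambda=\log n$. Choose $\eta$ small, then $\delta$ much smaller with $1/\delta$ an integer. The notation $o(\cdot)$ refers to $n\to\infty$ and is uniform over regular sets $\mathcal X$. The symbol $\lambda^*$ stands for a factor bounded by a power of $\lambda$, which may depend on $\delta$.

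Fix a large $n$ and a regular $\mathcal X$. Suppose that locality fails for a sequence $\kappa\to\infty$ and corresponding pairs $(G,T)$. We may assume that
$$\kappa\int_{\{G\in Q\}}\|G-T\|\to E\le\Lambda n.$$
We use $\mathcal Z$, $D$ and $\partial$ from Appendix C. Note that $\operatorname{dist}(G,\mathcal Z)\le\|G-T\|\mathbf 1_{\{G\in Q\}}$.

*Two estimates.* Regularity gives $D(x,y)\le\lambda\|x-y\|$ everywhere and $\rho(x,y)\le\lambda\|x-y\|$ on $\mathcal X$. It also gives
$$D(x,y)\ge\frac c\lambda\Big(\min\{\|x-y\|,\operatorname{dist}(x,Q^c)\}-3\Big).\tag{4}$$
Indeed, suppose the ball of radius $2$ about $z$ lies in $Q$. On the sphere of radius $r\le1$ about $z$, the function $\operatorname{dist}(\cdot,\mathcal Z)$ is at least the smaller of $1$ and the distance from $r$ to a fixed set of at most $\lambda$ numbers. So a curve from $z$ that leaves the unit ball costs at least $c/\lambda$, and (4) follows.

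Next, any labelling $T'$ of a cube $P$ of side $a$ has a label $x$ such that
$$a^{-1}\int_PD(T',x)+\int_{\partial P}D(T',x)\le C\operatorname{Per}_D(T';P).\tag{5}$$
To see this, join $u$ to $u'$ by coordinate segments and integrate, which gives $\iint D(T'(u),T'(u'))\le Ca^{p+1}\operatorname{Per}_D(T';P)$. Choose $x=T'(u')$ for a suitable $u'$, and apply the trace inequality to the real function $D(T',x)$.

*Step 1: patches.* Cut $B'$ into equal cubes of side between $R^{1/(16d)}$ and twice that. Along a subsequence the side converges to some $L$.

Let $v=D(\partial,G)$, and let $\bar v$ be its mean on each cube. Since $\int\|\nabla v\|\le\Lambda n$, Poincaré's inequality gives $\int|v-\bar v|\le CL\Lambda n$. Keep the cubes with $\bar v\ge R^{1/2}$, and call them patches. Their number is bounded as $\kappa\to\infty$, because $\int v$ is bounded.

By regularity and (4), all but $o(n)$ points $x\in\mathcal X$ have $D(\partial,x)\ge3R^{1/2}$. Where $T$ takes such a value, $v\ge2R^{1/2}$ outside a set whose volume vanishes as $\kappa\to\infty$. The Poincaré bound then shows that the patches have total volume at least $n-o(n)$.

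Apply Lemma 10 on each patch. We obtain labellings $T_j$ of $[0,L]^p$ with $\sum_j\operatorname{Per}_D(T_j)\le E$. Together they give mass at most $1$ to each point of $\mathcal X$, and each $D(\partial,T_j)$ has mean at least $R^{1/2}$. Discard those with $\operatorname{Per}_D(T_j)>\lambda L^p$, whose total volume is $o(n)$.

*Step 2: removing distant labels.* By (5), each $T_j$ has a label $x_j$, called its center, with $\int D(T_j,x_j)\le C\lambda L^{p+1}$. In particular $D(\partial,x_j)\ge R^{1/2}/2$.

Let $F_t=\{D(T_j,x_j)>t\}$, and let $A(t)$ be its perimeter inside the patch. The coarea formula gives $\int A(t)\,dt\le\operatorname{Per}_D(T_j)$. So some $t\in[R^{1/4},R^{1/3}]$ satisfies $tA(t)\le C\operatorname{Per}_D(T_j)/\lambda$. Relabel $F_t$ with $x_j$. The energy rises by at most $tA(t)$, which totals $o(n)$ over the patches.

By Markov's inequality, $|F_t|\le C\lambda L^{p+1}R^{-1/4}$. By Markov's inequality and (4), half of each patch was labelled by points within $\lambda^*L$ of its center. Hence at most $\lambda^*L^d$ patches share a center. Every point therefore now receives mass at most
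$$1+\lambda^*L^{d+p+1}R^{-1/4}=1+o(1).$$

All labels now lie in $\mathcal X$. A nearly $D$-shortest curve between two labels of one patch stays at $D$-distance at least $R^{1/2}/4$ from $\partial$. It thus stays farther than $\lambda$ from $Q^c$, where the distances to $\mathcal Z$ and to $\mathcal X$ agree. So $D=\rho$ on the labels of each patch.

*Step 3: reflection.* Shrink all the patches concentrically to a common side $L'\in[(1-\eta)L,L]$. By averaging, choose $L'$ so that the boundary layers of width $\delta L'$ carry total energy at most $C\Lambda n\delta/\eta$. Divide these layers into cubes $P$ of side $\delta L'$, and let $x_{j,P}$ be the label given by (5). By (4) and (5), $\|x_{j,P}-x_j\|\le\lambda^*L$.

Put a grid of mesh $L/\lambda^2$ on $Q$. The class of a patch is the list of grid cells containing its points $x_{j,P}$. There are at most $\lambda^*(R/L)^d$ classes.

Within each class, form blocks of $k^p$ patches with $k=\lfloor L\rfloor$. The patches left over have volume at most $\lambda^*nL^{2p-d}=o(n)$. Arrange each block by reflection, as in case 1, into a cube of side $\ell=kL'$.

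Facing cubes $P$ in adjacent patches have labels $x_{j,P}$ at $\rho$-distance at most $CL/\lambda$. By (5) and the triangle inequality, all the seams together cost at most $C\Lambda n\delta/\eta+Cn/\lambda$.

Let $z$ be the center of one patch of a block. The same argument bounds the sum over blocks of the boundary integrals of $\rho(\cdot,z)$ by $C\Lambda n\delta/\eta+\lambda^*nL/\ell$. The last term is $o(n)$.

*Step 4: arranging the blocks.* Any $M=2^{pm}$ points of $Q$ can be placed on the grid $\{1,\dots,2^m\}^p$ so that
$$\sum_{\text{neighbors}}\|z-z'\|^2\le CR^2M^{1-2/d}.\tag{6}$$
Order the points along a Hilbert curve, which is $1/d$-Hölder, and give consecutive runs to the dyadic subgrids. By concavity, the squared diameters of the $2^{pj}$ runs of generation $j$ sum to at most $CR^22^{pj(1-2/d)}$. Subdividing one such subgrid separates at most $C2^{(m-j)(p-1)}$ pairs of neighbors. Summing over $j$ gives (6), because $d>2p$.

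Choose $m$ with $2^m\ell\asymp n^{1/p}/\lambda$. Group the blocks into large cubes of $M$ blocks each, arranged by (6), and discard a remainder of volume $o(n)$. There are at most $C\lambda^p$ large cubes. Since $\rho(z,z')\le\|z-z'\|^2$, the faces between blocks cost the boundary integrals of Step 3 plus
$$C\lambda^p\ell^{p-1}R^2(n/\ell^p)^{1-2/d}=C\lambda^p\,n\,\ell^{2p/d-1}=o(n).$$
The labellings of the large cubes therefore have total energy at most $E+\eta n$ and total volume at least $(1-C\eta)n$. They give mass at most $1+\eta/2$ to each point.

If $p\ge2$, apply Lemma 11 to each large cube and then Lemma 9, with $b\asymp1/\lambda$. For large $\kappa$ and every admissible $B$, this gives
$$\kappa\,\mathcal W_{(1+C\eta)\kappa}(\nu;B)\le E+C\sqrt\eta\,n.$$

If $p=1$, the labellings are walks, and they miss at most $C\eta n$ points. Concatenate them, and visit the missing points in Hilbert order. This gives $\mathcal P(\nu)\le E+C\eta^{1-2/d}n$, and Theorem 5 applies.

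For small $\eta$, both conclusions contradict the failure of locality. ∎

## Appendix E. Proofs of Theorems 1 and 2

Here $C$ may also depend on the diameter of the support of $\mu$. Write $s=s(n,K)$. By Lemma 4, $\mathcal W_K(\mu_n)\le Cs$, so convergence in probability suffices. Let $\mu_n^0$ be the empirical measure of a uniform sample of $[0,1]^d$, and define
$$\psi(\kappa)=\liminf_{n\to\infty}\ n^{1/d}\,\mathbb E\,\mathcal W_{\kappa n^{1/p-1/d}}(\mu_n^0).$$
This function is nonincreasing and at most $C\bar\psi$.

Fix $\varepsilon>0$ and $\kappa_0\ge1$. We choose large constants $A,\Lambda,R,\kappa_1$, in that order. The constant $R$ may range over a compact interval of large values, on which $\kappa_1$ then depends. We let $n,K\to\infty$ with $\kappa\le\kappa_0$ or $\kappa\ge\kappa_1$. Let $(G,T)$ be optimal up to $o(s)$.

*Step 1: reduction to cells.* Put $h=R\max(K^{-\gamma},n^{-1/d})$, which tends to $0$. Enclose the support in a bounded cube of side $2^mh$ whose cells $Q$, of side $h$, have $\mu$-null boundaries. The gluing cost in statement 2 of Lemma 4 is at most $CR^{2-d/p}s\le\varepsilon s$. Set
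$$f_Q=\mu(Q)/h^d,\qquad a_Q=\mu_n(Q)/h^d,\qquad w_Q(K)=\mathcal W_K(\mu_n|_Q).$$
Normalizing a cell by (1) gives an empirical measure $\nu_Q$ of $n_Q=nh^da_Q$ points, and the Lipschitz constant $K_Q=Ka_Q^{1/p}h^{d/p-1}$. The error scale of the cell is
$$s_Q=h^{d+1}a_Q\,s(n_Q,K_Q)=h^d\min\big(a_Q^{1-1/(d-p)}K^{-\gamma},\ a_Q^{1-2/d}n^{1/p-2/d}/K\big).$$
By Hölder's inequality, any family of cells of total volume at most $\eta$, or of total $\mu_n$-mass at most $\eta$, satisfies
$$\sum s_Q\le C\eta^{1/d}s.\tag{7}$$
By statement 3 of Lemma 4, such a family is negligible for small $\eta$, whatever the shapes of its latent boxes.

Call $Q$ *typical* if $1/A\le f_Q\le A$ and the normalized restriction $\mu|_Q$ is within $o(1)$ of uniform in total variation, for a sufficiently slow $o(1)$. By Lebesgue's differentiation theorem and (7), the other cells contribute at most $\varepsilon s$ with high probability, once $A$ is large.

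Consider the following four conditions on a typical cell.

- **Count.** $f_Q/2\le a_Q\le2f_Q$. This is likely because $nh^d\ge R^d$.
- **Shape.** The normalized box $B_Q$ has perimeter at most $\Lambda$. This follows for most cells from the area bound in Lemma 4 and Markov's inequality.
- **Local cost.** The integral of $\|G-T\|$ over $\{G\in Q\}\cup\{T\in Q\}$ is at most $\Lambda s_Q$. This holds for most cells, because these integrals sum to at most $Cs$.
- **Locality.** $\nu_Q$ is $(\varepsilon,\Lambda)$-local at $K_Q$ and at $K_Q/(1+\varepsilon)$.

We check that locality is likely. If $\kappa\le\kappa_0$, then $K_Q^\gamma\asymp R$. Given the count, $\mathbb E W_1(\nu_Q,\mathrm{Leb})\le Cn_Q^{-1/d}+o(1)\le C_A/R$, by Fournier and Guillin (2015), since $d\ge3$. The constants here depend on $A$ and $\kappa_0$ but not on $R$, so case 1 of Theorem 8 applies with high probability. If $\kappa\ge\kappa_1$, then $n_Q$ ranges over a finite set of large integers, and case 2 applies with high probability once $\kappa_1$ is large. (The events involved are projections of Borel sets, hence measurable.)

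The expected volume of typical cells failing one of the four conditions can thus be made as small as we wish.

Apply locality to $(G,T)$ for a lower bound. For an upper bound, apply it to a nearly optimal pair for the cell alone, with $B=B_Q$, and use Lemma 4. With probability at least $1-\varepsilon$, we obtain
$$\begin{aligned}\int_{\{G\in S\}}\|G-T\|&\ \ge\sum_{Q\subset S}w_Q((1+\varepsilon)K)-C\varepsilon s,\\ \mathcal W_K(\mu_n)&\ \le\sum_Qw_Q(K/(1+\varepsilon))+C\varepsilon s.\end{aligned}\tag{8}$$
Here and below the sums run over typical cells, and $S$ is any Borel set.

*Step 2: a law of large numbers.* Let $\Pi_t$ be the counting measure of a unit Poisson process on a cube of volume $t$, and put
$$\phi_t(\kappa)=t^{-1}\,\mathbb E\,\mathcal W_\kappa(\Pi_t)\le C\bar\psi(\kappa).$$
The sample restricted to two cells is within $\mu(Q\cup Q')=o(1)$ of a Poisson process in total variation (Barbour and Hall, 1984). Making its intensity uniform on each cell moves each point with probability $o(1)$. If $\kappa\le\kappa_0$, this changes $w_Q$ by $o(h^{d+1})=o(h^ds)$ in mean. If $\kappa\ge\kappa_1$, no point moves, with probability $1-o(1)$.

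The variables $w_Q/(h^ds)\le C(1+a_Q)$ have bounded moments, so they are asymptotically uncorrelated. By Chebyshev's inequality and (1), for fixed $b>0$ and $t_Q=nh^df_Q$,
$$\sum_{Q\subset S}w_Q(bK)=n^{-1/d}\sum_{Q\subset S}h^df_Q^{1-1/d}\,\phi_{t_Q}(b\kappa f_Q^{1/d})+o(s)\tag{9}$$
in probability.

*Step 3: identification of $\phi_t$.* Apply (8) and (9) to the uniform law, with $\kappa$ fixed and $n\to\infty$. The interior cells all have the same value $t=nh^d$, and $R=t^{1/d}\min(1,\kappa^\gamma)$. Therefore
$$\phi_t((1+\varepsilon)\kappa)-C\varepsilon\bar\psi(\kappa)\ \le\ \psi(\kappa)\ \le\ \phi_t(\kappa/(1+\varepsilon))+C\varepsilon\bar\psi(\kappa).\tag{10}$$
This holds whenever $t^{1/d}\min(1,\kappa^\gamma)$ lies in an interval $[R_0,R_1]$ with $R_0=R_0(\varepsilon,\kappa_0)$, and either $\kappa\le\kappa_0$ or $\kappa\ge\kappa_1(\varepsilon,\kappa_0,R_1)$.

Return to a general $\mu$. For typical cells, the pairs $(t_Q,b\kappa f_Q^{1/d})$ give values of this quantity between $R/C_A$ and $C_AR$. Use (10) with $\kappa_0$ enlarged by a factor depending on $A$, and increase $R$ and $\kappa_1$ if necessary. We may then replace $\phi_{t_Q}$ by $\psi$ in (9).

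The cell averages $f_Q$ converge to $f$ almost everywhere. Since $\psi$ is monotone, the sums can be replaced by integrals at the price of another factor $1+\varepsilon$ in $\kappa$. Let $\Psi_S$ be the integral defining $\Psi$, restricted to a set $S$ with null boundary. After renaming $\varepsilon$, we have with probability at least $1-\varepsilon$
$$\begin{aligned}n^{1/d}\int_{\{G\in S\}}\|G-T\|&\ \ge\ \Psi_S((1+\varepsilon)\kappa)-\varepsilon\bar\psi(\kappa),\\ n^{1/d}\,\mathcal W_K(\mu_n)&\ \le\ \Psi(\kappa/(1+\varepsilon))+\varepsilon\bar\psi(\kappa).\end{aligned}\tag{11}$$

*Step 4: the two ends of $\psi$.* Fix a large $t$. By Theorem 5 and dominated convergence,
$$\kappa\,\phi_t(\kappa)\to\beta_t=t^{-1}\,\mathbb E\,\mathcal P(\Pi_t)\le C\qquad(\kappa\to\infty).$$
By (10), the upper and lower limits of $\kappa\psi(\kappa)$ are within $C\varepsilon$ of $\beta_t$. As $\varepsilon$ is arbitrary, $\kappa\psi(\kappa)$ has a limit $\beta$.

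If $\Pi_t$ has at least two points, each bubble has relative perimeter at least $c$. Hence $\mathcal P(\Pi_t)\ge c\sum_xr_x^2$, where $r_x$ is the distance from $x$ to its nearest neighbor. So $\beta_t\ge c$ and $\beta>0$. By monotonicity, $\psi$ is positive everywhere.

Next fix a large $K$, and let $\kappa\to0$ with $t$ defined by $\kappa t^{1/p-1/d}=K$. By (1) and the continuity of $\mathcal W$,
$$(b\kappa)^\gamma\phi_t(b\kappa)\to a(bK),\qquad\text{where }a(K)=K^\gamma\,\mathcal W_K(\mathrm{Leb}_{[0,1]^d})\le C.$$
Use the left side of (10) with $K$ and the right side with $(1+\varepsilon)^2K$. The upper and lower limits of $\kappa^\gamma\psi(\kappa)$ are then within $C\varepsilon$ of $a((1+\varepsilon)K)$. So they have a common value $\alpha$.

For $r\le K$, the $r$-neighborhood of a $K$-Lipschitz image of $[0,1]^p$ has volume at most $CK^pr^{d-p}$. Taking $r=cK^{-\gamma}$ gives $a(K)\ge c$, and hence $\alpha>0$.

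*Step 5: conclusion.* By dominated convergence,
$$\Psi_S(\kappa)=\kappa^{-\gamma}\Big(\alpha\int_Sf^{1-1/(d-p)}+o(1)\Big)\quad(\kappa\to0),\qquad\Psi_S(\kappa)=\kappa^{-1}\Big(\beta\int_Sf^{1-2/d}+o(1)\Big)\quad(\kappa\to\infty).$$
Theorem 1 follows from (11) with $S=\mathbb R^d$.

For Theorem 2, apply the first inequality of (11) to $S$ and to $S^c$. The monotone functions $\Psi_S$ and $\Psi_{S^c}$ are continuous wherever their sum $\Psi$ is. The two lower bounds add up to the limit of the total error, so both are attained. ∎
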